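# On the Convergence of Weight Normalization for Overparameterized Matrix Sensing: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Zhang, Li and He showed that weight normalization (WN), trained by Riemannian gradient descent from a random start, solves overparameterized matrix sensing at a linear rate. We give a short, self-contained proof of their theorem, covering both of its phases with the same success probability. The key observation is that an idealized gradient step spans exactly the same subspace as one step of a power iteration. A single induction on the largest principal angle then controls the whole trajectory. The same argument allows larger stepsizes and a weaker isometry assumption, and it removes the restriction on the rank of the target.

## 1 Introduction

Weight normalization (WN) trains the direction and the magnitude of a parameter as separate variables (Salimans & Kingma, 2016). Its effect can be quantified in matrix sensing, where a positive semi-definite (PSD) matrix $A\in\mathbb R^{m\times m}$ of rank $r_A$ is recovered from linear measurements. If one fits $YY^\top$ with $r>r_A$ columns in $Y$, gradient descent slows to a sublinear rate (Xiong et al., 2024). Wei et al. (2026a, Theorem 3.2) proved that a matrix form of WN restores a linear rate, with bounds that improve as $r$ grows.

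Their proof, to our knowledge the only one available, uses seven supporting lemmas and fifteen auxiliary ones. It follows the sum of the squared cosines of the principal angles between the iterate and the target. The guaranteed growth of this sum depends on the smallest cosine, which the sum does not control at first. A second, matrix-valued recursion is therefore needed to keep that cosine away from zero. A further lemma connects the two phases, and the linear rate comes from comparing coupled nonlinear recurrences with two auxiliary systems.

We follow the largest angle instead. It determines its own contraction rate, so none of these steps is needed. Our contributions are the following.

❖ **An exact power iteration.** A one-line factorization turns the idealized gradient step into a power step. The retraction never has to be expanded, and the angle contracts with no second-order remainder.

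❖ **One induction for both phases.** The reconstruction error is bounded at all times by one explicit scalar sequence. The two phases in the theorem of Wei et al. are two elementary estimates of this sequence.

❖ **Weaker assumptions.** The proof does not use the condition $r_A\le m/2$, and it gives the improved bounds of Table 1.

**Table 1.** Guarantees for the same algorithm, up to constants. Here $\kappa$ is the condition number of $A$, and $\alpha\asymp (r-r_A)^2/(mr)\le1$.

| Analysis | Initial magnitude | Stepsize | RIP constant | Iterations to reach error $\xi$ |
|---|---|---|---|---|
| Wei et al. (2026a) | $\lVert\Theta_0\rVert\le2$ | $\frac{\alpha^2}{\kappa^2r_A}$ | $\frac{\alpha^3}{\kappa^2rr_A}$ | $\frac{\kappa^4r_A^2}{\alpha^4}+\frac{\kappa^4r_A}{\alpha^2}\log\frac1\xi$ |
| Corollary 3.4 | $\lVert\Theta_0\rVert\le2$ | $\alpha$ | $\frac{\alpha^2}{\kappa^2r}$ | $\frac{\kappa^2}{\alpha^2}+\frac{\kappa^2}{\alpha}\log\frac{r_A}\xi$ |
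| Corollary 3.4 | $\Theta_0=0$ | $1$ | $\frac{\alpha^2}{\kappa^2r}$ | $\frac{\kappa^2}{\alpha}+\kappa^2\log\frac{r_A}\xi$ |

### 1.1 Related work

**Direction and magnitude in low-rank problems.** The algorithm and Theorem 3.2 below are due to Wei et al. (2026a), as is the use of principal angles for this problem. Our error decomposition (12) and Lemma A.2(iii) are variants of their Lemmas D.2 and D.3, and we prove both here. Lion et al. (2025) used the sum of squared cosines earlier, for fully observed matrix factorization. Wei et al. (2026b) use it again, in two stages, to obtain a $\kappa^2$ dependence for a modified direction update. That guarantee also concerns full observations.

**Power iterations.** Tracking the largest principal angle through perturbed power steps is the approach of Hardt & Price (2014), and we borrow this idea from them. Stöger & Soltanolkotabi (2021) approximate the early phase of gradient descent from a small initialization by a power method. Gradient methods for eigenspaces are also well-known relatives of the power method; see Oja (1982) and Alimisis & Vandereycken (2022) for such methods. In our setting the iteration matrix depends on the current iterate, and we prove the required contraction directly. The only results quoted without proof in our argument are three facts on Gaussian matrices, stated in Appendix C.

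**Notational conventions.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Singular values $\sigma_i(\cdot)$ are listed in decreasing order, and $\mathsf{span}(\cdot)$ is the column space. The symmetric $m\times m$ matrices form $\mathbb S^m$, and $\mathsf{St}(m,r)=\{X\in\mathbb R^{m\times r}:X^\top X=I\}$.

## 2 Problem formulation

The target is $A=U\Sigma U^\top$, where $U\in\mathsf{St}(m,r_A)$ and $\Sigma$ is diagonal, scaled to have largest entry $1$ and smallest diagonal entry $1/\kappa>0$. We observe $y=\mathcal M(A)\in\mathbb R^n$, where $[\mathcal M(Z)]_i=\langle M_i,Z\rangle$ for given $M_i\in\mathbb S^m$. The adjoint of $\mathcal M$ is $\mathcal M^*(z)=\sum_iz_iM_i$. For $r_A<r\le m$, WN fits a direction $X$ and a magnitude $\Theta$ by solving

$$\min_{X\in\mathsf{St}(m,r),\ \Theta\in\mathbb S^r}\ \tfrac14\|\mathcal M(X\Theta X^\top)-y\|^2. \tag{1}$$

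### 2.1 Riemannian gradient descent for WN

Let $E_t:=X_t\Theta_tX_t^\top-A$. The projection onto the tangent space at $X$ is

$$\Pi_X(W):=(I-XX^\top)W+\tfrac12X(X^\top W-W^\top X).$$

Riemannian gradient descent (RGD; Wei et al., 2026a, Algorithm 1) with stepsizes $\eta$ and $\mu$ performs the updates

$$\tilde G_t=[\mathcal M^*\mathcal M(E_t)]X_t\Theta_t,\qquad G_t=\Pi_{X_t}(\tilde G_t), \tag{2}$$

$$X_{t+1}=(X_t-\eta G_t)(I+\eta^2G_t^\top G_t)^{-1/2}, \tag{3}$$

$$\Theta_{t+1}=\Theta_t-\tfrac\mu2X_{t+1}^\top\big[\mathcal M^*\mathcal M(X_{t+1}\Theta_tX_{t+1}^\top-A)\big]X_{t+1}. \tag{4}$$

Since $X_t^\top G_t$ is skew-symmetric, (3) keeps $X_t$ in $\mathsf{St}(m,r)$. Since $\mathcal M^*$ takes values in $\mathbb S^m$, (4) keeps $\Theta_t$ symmetric.

## 3 On the convergence of WN

The only assumption on the measurements is the following one (Recht et al., 2010).

**Definition 3.1 (Restricted isometry property).** The map $\mathcal M$ is $(k,\delta)$-RIP if $\big|\|\mathcal M(Z)\|^2-\|Z\|_{\mathsf F}^2\big|\le\delta\|Z\|_{\mathsf F}^2$ for every $Z\in\mathbb S^m$ of rank at most $k$.

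### 3.1 Main results

We first state the theorem of Wei et al. with explicit constants. Let $C_1,C_2$ be the universal constants in fact (G3) of Appendix C. Fix constants $c_0\in(0,\frac1{60}]$ and $c_1>\max\{1,36C_1^2\}$, and put $c_2=c_0/(256c_1^4)$ and $c_3=c_0/(16c_1^2)$.

**Theorem 3.2** (Wei et al., 2026a). *Let $X_0$ be uniform on $\mathsf{St}(m,r)$, and let $\Theta_0\in\mathbb S^r$ satisfy $\|\Theta_0\|\le2$. Suppose that $\mathcal M$ is $(r+r_A+1,\delta)$-RIP and*

$$\delta\le\frac{(r-r_A)^6}{6000c_1^2\,\kappa^2m^3r^4r_A},\qquad \eta=\frac{c_0(r-r_A)^4}{c_1^2\,\kappa^2m^2r^2r_A},\qquad\mu=2 .$$

*There is a time $t_0\le\frac{\kappa^4m^4r^4r_A^2}{c_2(r-r_A)^8}$ such that, with probability at least*

$$1-e^{-m/2}-(6C_1/\sqrt{c_1})^{r-r_A+1}-e^{-C_2r}, \tag{5}$$

*the iterates of RGD satisfy both of the following bounds.*

*i) Saddle phase. For $1\le t\le t_0$,*

$$\|X_t\Theta_tX_t^\top-A\|_{\mathsf F}\le2\sqrt{r_A-\frac{c_2(r-r_A)^8\,t}{\kappa^4m^4r^4r_A}}+1 .$$

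*ii) Linearly convergent phase. For $t\ge t_0+1$,*

$$\|X_t\Theta_tX_t^\top-A\|_{\mathsf F}\le3\Big(1-\frac{c_3(r-r_A)^4}{\kappa^4m^2r^2r_A}\Big)^{t-t_0}.$$

The original statement gives $\delta$, $\eta$ and $t_0$ in $\mathcal O(\cdot)$ notation and also assumes $r_A\le m/2$. Its proof uses the stepsize above with $c_0=1/975$ and has success probability (5).

We derive Theorem 3.2 from a deterministic statement that makes no distinction between phases.

**Theorem 3.3.** *Let $X_0\in\mathsf{St}(m,r)$ satisfy $\sigma_{r_A}^2(U^\top X_0)\ge\alpha$ for some $\alpha\in(0,1]$, and let $\Theta_0\in\mathbb S^r$ satisfy $\|\Theta_0\|\le2$. Suppose that $\mathcal M$ is $(r+r_A+1,\delta)$-RIP and*

$$\delta\le\frac{\alpha^2}{6000\kappa^2r},\qquad0<\eta\le\frac1{40},\qquad\eta\|\Theta_0\|\le\frac\alpha{30},\qquad\mu=2. \tag{6}$$

*Set $h=\eta/(4\kappa^2)$ and define*

$$b_1=1-\frac\alpha4,\qquad b_{t+1}=\big(1-h(1-b_t)^2\big)\,b_t. \tag{7}$$

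*Then $\|X_t\Theta_tX_t^\top-A\|_{\mathsf F}\le(2\sqrt{r_A}+1)\,b_t$ for all $t\ge1$.*

The sequence $b_t$ decreases slowly while it is near $1$, and by a factor of at most $1-h/4$ per step once it is below $1/2$. This accounts for the two phases. A slightly finer estimate gives a closed form.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, for all $t\ge1$,*

$$\|X_t\Theta_tX_t^\top-A\|_{\mathsf F}\le3\sqrt{r_A}\,\exp\Big(\frac4\alpha-\frac{\eta t}{16\kappa^2}\Big).$$

**Larger stepsizes.** A uniform $X_0$ admits $\alpha=(r-r_A)^2/(c_1mr)$ with probability at least (5), by Lemma C.3. The choice $\eta=\alpha/60$ is allowed whenever $\|\Theta_0\|\le2$, and $\eta=1/40$ is allowed when $\Theta_0=0$. These choices give the last two rows of Table 1.

**The role of overparameterization.** A larger $r$ improves our iteration bounds only through the initial alignment $\alpha$. With $\Theta_0=0$ and $\eta=1/40$, the bound on the burn-in time shrinks as $r$ grows, while the guaranteed linear rate depends on $\kappa$ alone.

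### 3.2 A geometric proof sketch

For a matrix $Y\in\mathbb R^{m\times r}$, let $P_Y$ be the orthogonal projector onto $\mathsf{span}(Y)$, and define

$$s(Y):=\|(I-P_Y)U\|. \tag{8}$$

For $Y$ of full column rank, this is the sine of the largest principal angle between $\mathsf{span}(U)$ and $\mathsf{span}(Y)$. It depends only on the span, so $s(X_{t+1})=s(X_t-\eta G_t)$.

Consider the ideal case in which $\mathcal M^*\mathcal M$ is the identity and $\Theta$ equals $B:=X^\top AX$. The Riemannian gradient is then $\bar G=-(I-XX^\top)AXB$, and the step factors as

$$X-\eta\bar G=(I+\eta N)\,X\,(I-\eta B^2),\qquad N:=AX(I-\eta B^2)^{-1}X^\top A. \tag{9}$$

The right factor does not change the span. The left factor stretches $\mathsf{span}(U)$ and fixes its orthogonal complement, so the angle shrinks.

The actual step differs from the ideal one because of the measurements and because $\Theta_t\ne X_t^\top AX_t$. With $\mu=2$, the second discrepancy is itself a measurement error from the previous step. Both are therefore small multiples of $b_t$, and together they use up at most half of the contraction.

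## 4 Conclusion

The global linear convergence of WN in overparameterized matrix sensing follows from the factorization (9) and one induction. This recovers the theorem of Wei et al. (2026a) under weaker assumptions. For fixed $r$, the required RIP constant still decreases polynomially in $m$. We leave open whether this dependence can be removed.

## References

F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

Y. Chikuse. *Statistics on Special Manifolds*. Springer, 2003.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014. Numbering follows arXiv:1311.2495.

K. Lion, L. Zhang, B. Li, and N. He. PoLAR: Polar-decomposed low-rank adapter representation. *NeurIPS*, 2025. arXiv:2506.03133.

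E. Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.

B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3), 2010.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62(12), 2009.

T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. *NeurIPS*, 2021. arXiv:2106.15013.

Y. Wei, L. Zhang, B. Li, and N. He. On the benefits of weight normalization for overparameterized matrix sensing. *ICLR*, 2026a. arXiv:2510.01175.

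Y. Wei, L. Zhang, B. Li, and N. He. Direction-magnitude decomposition for low-rank matrix optimization: Faster convergence and saddle-to-saddle dynamics. arXiv:2606.31390, 2026b.

N. Xiong, L. Ding, and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. *ICLR*, 2024.

## A Proof strategy and supporting lemmas

### A.1 Proof strategy

Throughout, $\mu=2$ and $\mathcal M$ is $(r+r_A+1,\delta)$-RIP. Put $\mathcal D:=\mathcal M^*\mathcal M-\mathcal I$, where $\mathcal I$ is the identity on $\mathbb S^m$, and $\varepsilon:=\sqrt{2r}\,\delta$. Define

$$P_t:=X_tX_t^\top,\quad B_t:=X_t^\top AX_t,\quad S_t:=\Theta_t-B_t,\quad\bar G_t:=-(I-P_t)AX_tB_t .$$

We track the direction error $s(X_t)$ and the magnitude error $\|S_t\|$.

Writing out the spectral norm of $(I-P_Y)U$ and of its transpose gives

$$s(Y)=\max_{u\in\mathsf{span}(U),\,\|u\|\le1}\mathrm{dist}\big(u,\mathsf{span}(Y)\big)=\max_{Y^\top v=0,\,\|v\|\le1}\|U^\top v\|. \tag{10}$$

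We also have

$$s(X_t)^2=\|I-U^\top P_tU\|=1-\sigma_{r_A}^2(U^\top X_t). \tag{11}$$

Finally, $E_t=X_tS_tX_t^\top-(I-P_t)A-P_tA(I-P_t)$. The first term has rank at most $r$. Each of the other two has rank at most $r_A$ and spectral norm at most $s(X_t)$. Hence

$$\|E_t\|\le\|S_t\|+2s(X_t),\qquad\|E_t\|_{\mathsf F}\le\sqrt r\,\|S_t\|+2\sqrt{r_A}\,s(X_t). \tag{12}$$

### A.2 Supporting lemmas

**Lemma A.1.** *If $0<\eta\le\frac12$ and $s(X_t)\le b\le1$, then*

$$s(X_t-\eta\bar G_t)\le\Big(1-\frac{\eta(1-b)^2}{2\kappa^2}\Big)b .$$

Thus the ideal step shrinks the largest angle whenever it is less than a right angle.

**Lemma A.2.** *If $\varepsilon\le\frac14$, $0<\eta\le\frac1{40}$ and $\|\Theta_t\|\le2$, then*

*(i)* $\|G_t\|\le\frac52\|\Theta_t\|\|E_t\|$;

*(ii)* $\|G_t-\bar G_t\|\le6\|S_t\|+4\varepsilon\|E_t\|$;

*(iii)* $\|S_{t+1}\|\le2\varepsilon\|E_t\|$.

Part (ii) compares the actual step with the ideal one, and part (iii) shows that a single update makes the magnitude error small.

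## B Proofs

In B.1 and B.2 we drop the index $t$ and write $X_+,\Theta_+,S_+$ for the quantities at time $t+1$.

### B.1 Proof of Lemma A.1

Since $0\preceq B\preceq I$, the matrix $R:=I-\eta B^2$ satisfies $\frac12I\preceq R\preceq I$. Let $N:=AXR^{-1}X^\top A$. As $R$ commutes with $B$, we have $NXR=AXR^{-1}BR=AXB$. Using $PAX=XB$, we obtain

$$X-\eta\bar G=X-\eta XB^2+\eta AXB=(I+\eta N)XR,$$

which is (9). Moreover, $N=UKU^\top$ with

$$K:=\Sigma U^\top XR^{-1}X^\top U\Sigma\overset{(a)}{\succeq}\Sigma U^\top PU\Sigma\overset{(b)}{\succeq}\lambda I,\qquad\lambda:=\frac{1-b^2}{\kappa^2},$$

where $(a)$ uses $R^{-1}\succeq I$, and $(b)$ uses (11) and $\Sigma^2\succeq\kappa^{-2}I$.

Take any $v$ with $\|v\|\le1$ and $(X-\eta\bar G)^\top v=0$. By (10), it suffices to bound $a:=\|U^\top v\|$. The vector $w:=(I+\eta N)v$ satisfies

$$X^\top w=0,\qquad U^\top w=(I+\eta K)U^\top v,\qquad(I-UU^\top)w=(I-UU^\top)v .$$

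The first and third identities, together with (10), give

$$\|U^\top w\|^2\le b^2\|w\|^2\le b^2\big(\|U^\top w\|^2+1-a^2\big).$$

The second identity gives $\|U^\top w\|^2\ge(1+2\eta\lambda)a^2$. Hence $(1-b^2)(1+2\eta\lambda)a^2\le b^2(1-a^2)$, which rearranges to

$$(1+2x)\,a^2\le b^2,\qquad x:=\frac{\eta(1-b^2)^2}{\kappa^2}\in\Big[0,\frac12\Big].$$

On this interval, $(1+2x)(1-x/2)^2\ge(1+2x)(1-x)\ge1$. Therefore $a\le(1-x/2)b$, and the claim follows from $1-b^2\ge1-b$. ∎

### B.2 Proof of Lemma A.2

By its definition, the linear map $\Pi_X$ satisfies $\|\Pi_X(W)\|\le2\|W\|$. It fixes $\bar G$, because $X^\top\bar G=0$. Lemma C.2 gives $\|\mathcal D(E)\|\le\varepsilon\|E\|$.

(i) Since $\tilde G=(E+\mathcal D(E))X\Theta$, we have $\|G\|\le2(1+\varepsilon)\|E\|\|\Theta\|\le\frac52\|E\|\|\Theta\|$.

(ii) From $EX=XS-(I-P)AX$ and $\Theta=B+S$, we get

$$\tilde G-\bar G=XS\Theta-(I-P)AXS+\mathcal D(E)X\Theta .$$

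The right side has norm at most $3\|S\|+2\varepsilon\|E\|$. The claim follows because $G-\bar G=\Pi_X(\tilde G-\bar G)$.

(iii) By (3), $X-X_+=\eta G+X_+\big[(I+\eta^2G^\top G)^{1/2}-I\big]$. Using $\sqrt{1+z^2}-1\le z$ for $z\ge0$, and then (i),

$$\|X_+-X\|\le2\eta\|G\|\le10\eta\|E\|\le\tfrac14\|E\| .$$

So $E':=X_+\Theta X_+^\top-A$ satisfies $\|E'\|\le\|E\|+2\|\Theta\|\|X_+-X\|\le2\|E\|$. With $\mu=2$, update (4) reads

$$\Theta_+=\Theta-X_+^\top\big(E'+\mathcal D(E')\big)X_+=X_+^\top AX_+-X_+^\top\mathcal D(E')X_+ .$$

Lemma C.2 now gives $\|S_+\|\le\|\mathcal D(E')\|\le\varepsilon\|E'\|\le2\varepsilon\|E\|$. ∎

### B.3 Proof of Theorem 3.3

Since $h\le\frac1{160}$, the sequence $b_t$ is positive and decreasing, with $b_{t+1}\ge\frac34b_t$ and $1-b_t\ge\alpha/4$. By (6), $\varepsilon\le\alpha^2/(4000\kappa^2\sqrt r)$, and so

$$8\sqrt r\,\varepsilon\le1,\qquad60\eta\varepsilon\le\frac{h\alpha^2}{16}\le h(1-b_t)^2. \tag{13}$$

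We prove by induction that for all $t\ge1$,

$$s(X_t)\le b_t\qquad\text{and}\qquad\|S_t\|\le8\varepsilon b_t. \tag{14}$$

This suffices, since (12), (13) and (14) give $\|E_t\|_{\mathsf F}\le b_t+2\sqrt{r_A}\,b_t$.

**Base case.** We have $\|E_0\|\le3$, and (11) gives $s(X_0)\le\sqrt{1-\alpha}\le1-\alpha/2$. By Lemma C.1, Lemma A.2(i) and (6),

$$s(X_1)=s(X_0-\eta G_0)\le1-\frac\alpha2+\frac{15}2\eta\|\Theta_0\|\le b_1 .$$

Lemma A.2(iii) gives $\|S_1\|\le6\varepsilon\le8\varepsilon b_1$, because $b_1\ge\frac34$.

**Inductive step.** Assume (14) at time $t$. Then $\|\Theta_t\|\le\|B_t\|+\|S_t\|\le2$, and $\|E_t\|\le3b_t$ by (12). Lemma A.2 yields

$$\|S_{t+1}\|\le6\varepsilon b_t\le8\varepsilon b_{t+1},\qquad\|G_t-\bar G_t\|\le48\varepsilon b_t+12\varepsilon b_t=60\varepsilon b_t .$$

The matrix $\bar Y:=X_t-\eta\bar G_t$ satisfies $\bar Y^\top\bar Y=I+\eta^2\bar G_t^\top\bar G_t\succeq I$. Therefore

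$$s(X_{t+1})=s(X_t-\eta G_t)\overset{(a)}{\le}s(\bar Y)+60\eta\varepsilon b_t\overset{(b)}{\le}\big(1-2h(1-b_t)^2\big)b_t+h(1-b_t)^2b_t=b_{t+1},$$

where $(a)$ is Lemma C.1, and $(b)$ uses Lemma A.1 and (13). ∎

### B.4 Proof of Theorem 3.2

Let $\alpha=(r-r_A)^2/(c_1mr)\le1$. By Lemma C.3, $\sigma_{r_A}^2(U^\top X_0)\ge\alpha$ with probability at least (5). Condition (6) holds, because

$$\eta=\frac{c_0\alpha^2}{\kappa^2r_A}\le\frac\alpha{60},\qquad\delta\le\frac{\alpha^2}{6000\kappa^2r}\cdot\frac{(r-r_A)^2}{mrr_A}\le\frac{\alpha^2}{6000\kappa^2r}.$$

Theorem 3.3 therefore applies, and it remains to estimate $b_t$.

By (7), $b_{t+1}\le(1-h\alpha^2/16)b_t$, so $b_t$ decreases to $0$. As $b_1\ge\frac34$, there is a last index $t_0\ge1$ with $r_Ab_{t_0}^2\ge\frac14$. Substituting $\eta$ and $\alpha$ gives

$$\Delta:=\frac{h\alpha^2}{64}=\frac{c_2(r-r_A)^8}{\kappa^4m^4r^4r_A},\qquad\frac h4=\frac{c_3(r-r_A)^4}{\kappa^4m^2r^2r_A}.$$

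**Saddle phase.** We have $r_Ab_1^2\le r_A-\alpha/4\le r_A-\Delta$. For $t\le t_0$,

$$r_Ab_{t+1}^2\le\Big(1-\frac{h\alpha^2}{16}\Big)r_Ab_t^2\le r_Ab_t^2-\Delta .$$

Hence $r_Ab_t^2\le r_A-\Delta t$ for $1\le t\le t_0$. This gives both $t_0\le r_A/\Delta$ and $\|E_t\|_{\mathsf F}\le2\sqrt{r_A-\Delta t}+1$.

**Linearly convergent phase.** For $t\ge t_0+1$ we have $b_t<\frac1{2\sqrt{r_A}}\le\frac12$, so $b_{t+1}\le(1-h/4)b_t$. Hence

$$\|E_t\|_{\mathsf F}\le3\sqrt{r_A}\,b_t\le\tfrac32(1-h/4)^{t-t_0-1}\le3(1-h/4)^{t-t_0}.$$

This proves ii). ∎

### B.5 Proof of Corollary 3.4

Let $u_t:=1-b_t$, so that $u_{t+1}=u_t+hb_tu_t^2\le2u_t$. Let $t_1$ be the last index with $b_{t_1}\ge\frac12$. For $t\le t_1$,

$$\frac1{u_t}-\frac1{u_{t+1}}=\frac{hb_tu_t}{u_{t+1}}\ge\frac h4 .$$

Summing over $t$ gives $ht_1/4\le1/u_1=4/\alpha$.

For $t>t_1$ we have $b_t\le\frac12(1-h/4)^{t-t_1-1}\le e^{-h(t-t_1)/4}$. The bound $b_t\le e^{-h(t-t_1)/4}$ also holds for $t\le t_1$, since $b_t\le1$. Thus $b_t\le e^{4/\alpha-ht/4}$ for all $t\ge1$, and Theorem 3.3 gives the claim. ∎

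## C Other useful lemmas

The three lemmas below are standard, and we include their proofs for completeness.

**Lemma C.1.** *If $Y,\bar Y\in\mathbb R^{m\times r}$ and $\bar Y^\top\bar Y\succeq I$, then $s(Y)\le s(\bar Y)+\|Y-\bar Y\|$.*

*Proof.* Let $u\in\mathsf{span}(U)$ with $\|u\|\le1$, and write $P_{\bar Y}u=\bar Yz$. Then $\|z\|\le\|\bar Yz\|\le1$, so

$$\|u-Yz\|\le\|u-\bar Yz\|+\|Y-\bar Y\|\le s(\bar Y)+\|Y-\bar Y\|.$$

The claim follows from (10). ∎

**Lemma C.2** (cf. Stöger & Soltanolkotabi, 2021, Lemma 7.3). *Every $Z\in\mathbb S^m$ of rank at most $r+r_A$ satisfies $\|\mathcal D(Z)\|\le\delta\|Z\|_{\mathsf F}\le\varepsilon\|Z\|$.*

*Proof.* By scaling, assume $\|Z\|_{\mathsf F}=1$. For a unit vector $u$, the matrices $Z_\pm:=Z\pm uu^\top$ have rank at most $r+r_A+1$. Since $\mathcal D$ is self-adjoint, Definition 3.1 gives

$$4\,|u^\top\mathcal D(Z)u|=\big|\langle\mathcal D(Z_+),Z_+\rangle-\langle\mathcal D(Z_-),Z_-\rangle\big|\le\delta\big(\|Z_+\|_{\mathsf F}^2+\|Z_-\|_{\mathsf F}^2\big)=4\delta .$$

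As $\mathcal D(Z)$ is symmetric, this proves the first inequality. The second holds because $Z$ has rank at most $2r$. ∎

The last lemma uses three published facts about a $p\times q$ matrix $Z$ with independent $\mathcal N(0,1)$ entries, where $p\ge q$ and $\tau>0$.

- **(G1)** $Z(Z^\top Z)^{-1/2}$ is uniform on $\mathsf{St}(p,q)$ (Chikuse, 2003, Theorem 2.2.1).
- **(G2)** $\mathbb P\big(\|Z\|>\sqrt p+\sqrt q+\tau\big)\le e^{-\tau^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
- **(G3)** $\mathbb P\big(\sigma_q(Z)\le\tau(\sqrt p-\sqrt{q-1})\big)\le(C_1\tau)^{p-q+1}+e^{-C_2p}$ for universal constants $C_1,C_2>0$ (Rudelson & Vershynin, 2009, Theorem 1.1).

**Lemma C.3** (cf. Hardt & Price, 2014, Lemma 2.5; Wei et al., 2026a, Lemma D.1). *If $X_0$ is uniform on $\mathsf{St}(m,r)$, then $\sigma_{r_A}^2(U^\top X_0)\ge\frac{(r-r_A)^2}{c_1mr}$ with probability at least (5).*

*Proof.* By (G1), we may write $X_0=Z(Z^\top Z)^{-1/2}$ for an $m\times r$ standard Gaussian matrix $Z$. Then $Z^\top U$ is an $r\times r_A$ standard Gaussian matrix. Apply (G2) to $Z$ with $\tau=\sqrt m$, and (G3) to $Z^\top U$ with $\tau=6/\sqrt{c_1}$. By a union bound, with probability at least (5),

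$$\|Z\|\le3\sqrt m,\qquad\sigma_{r_A}(Z^\top U)\ge\frac6{\sqrt{c_1}}\big(\sqrt r-\sqrt{r_A-1}\big)\ge\frac{3(r-r_A)}{\sqrt{c_1r}} .$$

The claim follows from $U^\top X_0X_0^\top U=U^\top Z(Z^\top Z)^{-1}Z^\top U\succeq U^\top ZZ^\top U/\|Z\|^2$. ∎
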